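# MINIMAX-OPTIMAL χ²-ROBUST POLICY EVALUATION IN ARBITRARILY LARGE STATE SPACES UNDER $\mathcal{SA}$- AND $\mathcal{S}$-RECTANGULARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many simulator calls are needed to evaluate a policy in a χ²-robust Markov decision process when the number of states is unrestricted. Let $H=1/(1-\gamma)$ be the effective horizon and $\varepsilon$ the accuracy. Let $\beta$ be the uncertainty budget, equal to $\rho$ under $\mathcal{SA}$-rectangularity and to $|\mathcal A|\rho$ under $\mathcal S$-rectangularity. When $\beta=H^{-\theta}$ with $\theta>1$ and $\varepsilon/H$ is polynomially small, the minimax sample complexity is
$$\widetilde\Theta\Big(\frac{H^3}{\varepsilon^2}\,(1+\beta H^2)^{k}\Big),\qquad k=\Big\lfloor\frac{2\log(H/\varepsilon)}{\log(1/(\beta H))}\Big\rfloor,$$
away from the jumps of $k$. At constant accuracy, the complexity becomes $H^{\Theta(\log H)}$ when $\beta\asymp1/H$, and $\exp(\widetilde\Theta(\beta H))$ for larger budgets up to a constant. Thus the budget $\beta\asymp1-\gamma$, at which robustness is free in the tabular setting, has superpolynomial cost in large state spaces. The lower bounds hold for all adaptive algorithms, and also for choosing an action at a single state. They follow from a recursive construction in which each stage makes two models about $H$ times harder to distinguish while retaining a fraction of order $\sqrt{\beta H}$ of their robust value gap.

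## 1 INTRODUCTION

A policy is usually assessed by running it in a simulator. Averaging rollouts estimates its value at a start state to accuracy $\varepsilon$ with $O(H^3/\varepsilon^2)$ simulator calls, however many states there are. This independence from the state space is what makes simulation useful in large problems.

Distributionally robust reinforcement learning (DR-RL) replaces the value by its worst case over an uncertainty set around the simulator. Its sharp statistical theory is tabular. For χ² uncertainty, Shi et al. (2023) left a gap at radii $H^{-2}\ll\rho\ll1$. Anonymous (2026), the starting point of this work, closes that gap and also treats shared budgets, obtaining the balanced-sampling complexity
$$\widetilde\Theta\Big(|\mathcal S||\mathcal A|\,\frac{H^3}{\varepsilon^2}\,(1+\beta H)\Big).\tag{1}$$
The message of (1) is that robustness costs nothing when $\beta\lesssim1/H$.

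That message concerns a learner who can afford to sample every state. In a large state space, averaging rollouts no longer works, because the worst perturbation at a state depends on the robust values of its successors. Those values depend in turn on further perturbations. We therefore ask:

> *What does χ² robustness cost when the state space is too large to enumerate? Is it still free when $\beta\lesssim1-\gamma$?*

The answer to the second question is no. Our contributions are as follows.

- **The minimax rate for both rectangularities.** Below the threshold $\beta\asymp1/H$, the factor $|\mathcal S||\mathcal A|(1+\beta H)$ in (1) is replaced by $(1+\beta H^2)^k$. The integer $k$ counts the powers of $\sqrt{\beta H}$ that exceed the relative accuracy $\varepsilon/H$. The upper bound covers randomized policies and depends on $|\mathcal A|$ only through $\beta$.

- **The boundary of polynomial complexity.** At constant accuracy, polynomially many samples in $H$ suffice if and only if $\beta\le H^{-1-\Omega(1)}$. At $\beta\asymp1/H$, the complexity is $H^{\Theta(\log H)}$. This holds although every admissible law of an $H$-step trajectory is then within constant χ²-divergence of the nominal law.

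- **A lower-bound method for nested estimation.** We construct two Markov chains with the same law of observed rollouts and different robust values. The construction can be composed with itself, and we prove that the difficulty of distinguishing the chains multiplies under composition.

## 2 RELATED WORK

**Upper Bound: Tabular DR-RL.** Shi et al. (2023), Li et al. (2025) and Anonymous (2026) analyze empirical robust planning with divergence-based uncertainty sets. Their sample sizes are proportional to $|\mathcal S|$. Our contraction argument shares two ingredients with this literature: the second-moment control of χ² perturbations, and the total-variance inequality of Azar et al. (2013).

**Upper Bound: Large State Spaces.** Sparse sampling (Kearns et al., 2002) plans at a cost independent of $|\mathcal S|$ but exponential in the horizon. Shazman et al. (2025) extend it to total-variation uncertainty, again at exponential cost, and Dam et al. (2026) study robust tree search. Tamar et al. (2014) and Li et al. (2026) evaluate robust policies using function approximation. We make no structural assumption on the dynamics or the value function.

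**Upper Bound: Nested Monte Carlo.** Multilevel Monte Carlo is due to Heinrich (2001) and Giles (2008). Syed & Wang (2023) and Şen et al. (2026) apply it to nested expectations of fixed depth. Multilevel Picard methods combine it with fixed-point iteration (Beck et al., 2020; 2023), and our outer recursion follows this idea. In those works the nonlinearity acts on finitely many conditional expectations. Here it acts on the entire distribution of the next-state value, and we need its sharp cost in $H$.

**Minimax Lower Bound.** The tabular lower bounds above have polynomial dependence on $H$, as in (1). The exponential bound of Kearns et al. (2002) comes from searching over action sequences, which is absent in policy evaluation. Thoppe et al. (2023) prove $\Omega(\varepsilon^{-2})$ bounds for static risk measures. Hutzenthaler et al. (2021) bound from below the error of Picard iteration for backward stochastic differential equations, which concerns one particular method. To our knowledge, the rate $(1+\beta H^2)^k$ and the superpolynomial bound at $\beta\asymp1/H$ are new. Our composition argument uses a construction of Maurer et al. (2007), which we reprove in the form we need.

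## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Notations.** We write $\chi^2(Q\|P)=\sum_x(Q(x)-P(x))^2/P(x)$, which is infinite unless $Q\ll P$. RMS means root mean square, and $\mathrm{sd}$ means standard deviation. The letters $c,C$ denote positive absolute constants that may change between occurrences, except that $c$ is also a dual variable when it is an argument of a function. We put $\bar\varepsilon=\varepsilon/H$.

### 3.1 DISTRIBUTIONALLY ROBUST MDPS

Consider finite sets $\mathcal S,\mathcal A$, rewards $R\in[0,1]$, a nominal kernel $P_0$, and a discount $\gamma\in[1/2,1)$. The two uncertainty sets are
$$\begin{aligned}\mathcal{SA}\text{-rectangular:}&\quad\chi^2(P_{s,a}\|P_{0,s,a})\le\beta:=\rho\quad\text{for all }s,a,\\ \mathcal S\text{-rectangular:}&\quad\textstyle\sum_a\chi^2(P_{s,a}\|P_{0,s,a})\le\beta:=|\mathcal A|\rho\quad\text{for all }s.\end{aligned}$$
Throughout, $0<\beta\le1/8$. For a stationary randomized policy $\pi$, let $V_\pi$ be the worst-case discounted return, and let $v=V_\pi/H\in[0,1]$.

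For one row $P$, define the penalty
$$d_r(P,f)=\mathbb E_Pf-\min_{\chi^2(Q\|P)\le r}\mathbb E_Qf.$$
A *site* $z$ is the unit on which the adversary acts.

**$\mathcal{SA}$-Rectangular Uncertainty Set.** The site at $s$ is $z=(s,a)$ with $a\sim\pi(\cdot|s)$. Set $R_z=R(s,a)$, $P_z=P_{0,s,a}$ and $D_z(f)=d_\beta(P_z,f)$.

**$\mathcal S$-Rectangular Uncertainty Set.** The site at $s$ is $z=s$. With $\pi_a=\pi(a|s)$, set $R_z=\sum_a\pi_aR(s,a)$, $P_z=\sum_a\pi_aP_{0,s,a}$ and
$$D_z(f)=\sup_{r_a\ge0,\ \sum_ar_a\le\beta}\ \sum_a\pi_a\,d_{r_a}(P_{0,s,a},f).\tag{2}$$

In both cases $v$ is the unique solution of the robust Bellman equation (Iyengar, 2005; Wiesemann et al., 2013)
$$v(s)=\mathbb E_{z|s}\big[(1-\gamma)R_z+\gamma P_zv-\gamma D_z(v)\big].\tag{3}$$

The first part of the next lemma is a standard dual form (see Shapiro, 2017). The second part will absorb estimation errors.

**Lemma 1.** *For $r>0$, let $B=r^{-1/2}$, and define*
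$$\psi_{\lambda,B}(x)=\max_{u\le B}\Big(ux-\frac{\lambda u^2}2\Big),\qquad G_B(c,\lambda)=\frac\lambda2+\mathbb E_P\,\psi_{\lambda,B}(f-c).$$
*Then $d_r(P,f)/\sqrt r=G_B^*:=\inf_{c\in\mathbb R,\lambda>0}G_B(c,\lambda)$. Moreover, with $q=\mathbb E_P[\psi'_{\lambda,B}(f-c)^2]$,*
$$G_B(c,\lambda)\ge G_B^*+\lambda(q-4)_+/8.\tag{4}$$

### 3.2 GENERATIVE MODEL

The learner knows $\mathcal S,\mathcal A,R,\gamma,\beta,\pi$ and a start state $s_0$. A query names any pair $(s,a)$ and returns an independent draw from $P_{0,s,a}$. Queries may be adaptive.

Fix $\mathcal A$ and either rectangularity. Let $N=N(H,\beta,\varepsilon)$ be the least $n$ for which some algorithm, using at most $n$ queries, estimates $V_\pi(s_0)$ within $\varepsilon$ with probability at least $3/4$ on every instance with any finite state space. The usual median argument reduces the failure probability to $\delta$ at a further factor $O(\log(1/\delta))$.

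## 4 ALGORITHMS FOR $\mathcal S$- AND $\mathcal{SA}$-RECTANGULAR UNCERTAINTY SETS

We say that $f:\mathcal S\to[-2,2]$ has *cost $W$ down to $\tau$*, where $W\ge5H$, if the following holds. For every state $x$ and every $\delta\in[\tau,1]$, we can produce a fresh estimate of $f(x)$ with RMS error at most $\delta$, using at most $W/\delta^2$ queries in expectation. The estimates may be biased.

Estimating a penalty to accuracy $\sqrt\beta\,\tau$ directly would use about $\tau^{-2}$ successors, each evaluated to accuracy $\tau$, at total cost $W\tau^{-4}$. We reduce this to $\widetilde O(W\tau^{-2})$.

### 4.1 $\mathcal{SA}$-RECTANGULAR UNCERTAINTY SET

Fix a row $P$ and $\tau\in(0,1]$. Let $\ell=\log(8/\tau)$ and $\delta_j=2^{j+1}\tau$, and let $J$ be the least integer with $2^J\tau>1$. For $0\le j<J$, let $Y_j(x)$ be the median of $\lceil C\ell\rceil$ fresh estimates of $f(x)$ with RMS error $2^j\tau$. Shrink it toward a center $c$:
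$$X_j(x,c)=\operatorname{sign}(Y_j(x)-c)\,\big(|Y_j(x)-c|-\delta_j\big)_+,\qquad X_J(x,c)=0.$$
For each $j<J$, draw $m_j=J4^j$ successors $x_{ji}\sim P$ and form
$$\widehat G_B(c,\lambda)=\frac\lambda2+\sum_{j<J}\frac1{m_j}\sum_{i\le m_j}\Big[\psi_{\lambda,B}\big(X_j(x_{ji},c)\big)-\psi_{\lambda,B}\big(X_{j+1}(x_{ji},c)\big)\Big].\tag{5}$$
The same samples serve all $(c,\lambda,B)$. Repeat this $\lceil C\ell\rceil$ times and take pointwise medians on the grid
$$c\in\text{a minimal }\tau^2\text{-net of }[-2,2],\quad\lambda\in\{72\tau i:1\le i\le\lceil1/(12\tau)\rceil\},\quad B\in\{1+i\tau:0\le i\le\lceil4/\tau^2\rceil\}.$$

For $0<r\le1$, take the largest grid value of $B$ not exceeding $r^{-1/2}$. Minimize the median over $(c,\lambda)$, clip the result to $[0,2]$, and multiply by $\sqrt r$. Call this $\widehat d_r$, and put $\widehat d_0=0$. Under $\mathcal{SA}$-rectangularity, return $\widehat D_z=\widehat d_\beta$.

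### 4.2 $\mathcal S$-RECTANGULAR UNCERTAINTY SET

For each action with $\pi_a\ge\tau^2$, run Section 4.1 on its row with parameter $\tau_a=\tau/\sqrt{\pi_a}$. For the other actions, use $\widehat d_r\equiv0$. Substitute these estimates in (2) to obtain $\widehat D_z$.

**Lemma 2.** *If $f$ has cost $W$ down to $\tau$, then under either rectangularity $\widehat D_z$ estimates $D_z(f)$ with RMS error at most $131\sqrt\beta\,\tau$. It uses at most $CW\tau^{-2}\log^4(8/\tau)$ queries in expectation.*

### 4.3 CONTRACTION AND CONVERGENCE

Run the nominal chain from $s$ for $T$ steps, where $\mathbb P(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Let $\nu_s$ be the law of the site reached. A draw from $\nu_s$ costs at most $H$ queries in expectation. Define
$$f_0(s)=\mathbb E_{\nu_s}R_z,\qquad f_{k+1}(s)=\mathbb E_{\nu_s}\big[R_z-\gamma HD_z(f_k)\big].\tag{6}$$

**Lemma 3.** *If $\beta H\le1/4$, then $\|f_k-v\|_\infty\le2(\beta H)^{(k+1)/2}$. In particular, $\|f_k\|_\infty\le2$.*

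To estimate $f_{k+1}(s)$ with RMS error $\delta$, let $b=131H\sqrt\beta$, and let $I\ge0$ be the least integer with $b2^{-I}\le\delta/2$. Put $A_0(z)=R_z$. For $i\ge1$, put $A_i(z)=R_z-\gamma H\widehat D_z$, where $\widehat D_z$ is computed recursively for $f_k$ with $\tau=2^{-i}$. Using independent sites from $\nu_s$, return the sum of

- the average of $\lceil4/\delta^2\rceil$ copies of $A_0(z)$, and
- for each $1\le i\le I$, the average of $\lceil18Ib^24^{-i}/\delta^2\rceil$ copies of $A_i(z)-A_{i-1}(z)$.

The first average alone estimates $f_0$. The algorithm queries only $s_0$ and states that the simulator has already returned.

## 5 MINIMAX OPTIMALITY

Every result in this section holds under both rectangularities.

### 5.1 UPPER BOUND

**Theorem 1 (Upper bound without dependence on $|\mathcal S|$).** *Let $\beta H\le1/4$ and $0<\varepsilon\le H$. Let $k\ge0$ be the least integer with $(\beta H)^{(k+1)/2}\le\varepsilon/(4H)$. Then*
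$$N\le C\,\frac{H^3}{\varepsilon^2}\Big(1+C\beta H^2\log^{12}\frac{2H^2}{\varepsilon}\Big)^k.$$

### 5.2 LOWER BOUND

**Theorem 2 (Lower bound for adaptive queries).** *There are absolute constants $c_0,L_0>0$ with the following property. Let $k\ge0$ and $L$ be integers such that*
$$L_0\le L\le c_0\min\{H,1/\beta\},\qquad0<\frac\varepsilon H\le\frac1{80}\Big(\frac{\sqrt{\beta L}}{400}\Big)^k.$$
*Then*
$$N\ge c\,\frac{LH^2}{\varepsilon^2}\Big(\frac{c\,\beta L^2}{\log L}\Big)^k.$$
*A smaller budget of $n\ge1$ queries already fails on instances with $O((k+1)L^2n^2)$ states. If $|\mathcal A|\ge2$, the same bound holds for finding a stationary policy that is $\varepsilon$-optimal at the start state, even when an optimal action is known at every other state.*

### 5.3 CRITICAL AND LARGER BUDGETS

**Theorem 3.** *If $H\ge C$, $0<\varepsilon\le cH$ and $1/(4H)\le\beta\le1/8$, then*
$$c\,(\beta H+\log H)\log\frac H\varepsilon\ \le\ \log N\ \le\ C\beta H\,\log\frac H\varepsilon\,\log\Big(H\log\frac H\varepsilon\Big).$$
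*The lower bound also holds for the decision problem in Theorem 2.*

### 5.4 SAMPLE-COMPLEXITY CONSEQUENCES

**Corollary 1 (Minimax rate).** *Fix $\theta>1$ and $\zeta>0$ such that $2\zeta/(\theta-1)$ is not an integer. Let $\beta=H^{-\theta}$ and $\varepsilon=H^{1-\zeta}$. As $H\to\infty$,*
$$N=\widetilde\Theta\Big(\frac{H^3}{\varepsilon^2}(1+\beta H^2)^k\Big),\qquad k=\Big\lfloor\frac{2\zeta}{\theta-1}\Big\rfloor.$$
*The hidden constants and powers of $\log H$ depend only on $\theta$ and $\zeta$.*

*Proof.* The ratios $(\beta H)^{(k+1)/2}/\bar\varepsilon$ and $\bar\varepsilon/(\beta H)^{k/2}$ tend to zero. Hence Theorem 1 applies with this $k$. Apply Theorem 2 with $L=\lfloor c_0H\rfloor$, using this $k$ if $\theta<2$ and using $0$ otherwise. □

**Corollary 2 (Polynomial threshold).** *Fix $\varepsilon>0$, and let $\beta$ depend on $H\to\infty$. Then $N\le H^{O(1)}$ if and only if $\beta\le H^{-1-\Omega(1)}$.*

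*Proof.* If $\beta\le H^{-1-\Omega(1)}$, then $k$ is bounded in Theorem 1. Otherwise, along a subsequence, either $\beta H\ge1/4$, or $\beta H\le1/4$ and $\beta H=H^{-o(1)}$. In the first case use Theorem 3. In the second, Theorem 2 with $L=\lfloor c_0H\rfloor$ gives $N\ge H^{k+3-o(1)}$ for every fixed $k$. □

For $\varepsilon=1$ and $\beta=H^{-\theta}$, the results compare with (1) as follows.

| Budget | Tabular cost per state–action pair | Total cost with unrestricted $\mathcal S$ |
|---|---|---|
| $\theta\ge2$ | $\widetilde\Theta(H^3)$ | $\widetilde\Theta(H^3)$ |
| $1<\theta<2$, $\frac2{\theta-1}\notin\mathbb Z$ | $\widetilde\Theta(H^3)$ | $\widetilde\Theta\big(H^{3+(2-\theta)\lfloor2/(\theta-1)\rfloor}\big)$ |
| $\theta=1$ | $\widetilde\Theta(H^3)$ | $H^{\Theta(\log H)}$ |
| $0<\theta<1$ | $\widetilde\Theta(H^{4-\theta})$ | $\exp\widetilde\Theta(H^{1-\theta})$ |

**Remark 1 (Discussion).** The scale $\beta\asymp H^{-2}$ appears in the upper bound of Shi et al. (2023), and (1) shows that it plays no role in the tabular rate. In large state spaces it is the point at which robustness begins to cost more than rollouts. The tabular transition $\beta\asymp H^{-1}$ becomes the end of polynomial complexity.

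**Remark 2 (Scope).** The upper bounds concern evaluation, and therefore also selection among $M$ given policies at a further factor $O(M\log M)$. Unrestricted planning is exponential in $H$ even without robustness (Kearns et al., 2002). At a jump of $k$, our bounds place $N$ between the two adjacent rates. Above the critical budget, they determine $\log N$ only up to a logarithmic factor.

## 6 PROOF SKETCH AND TECHNIQUE NOVELTY

**Upper Bound Technique Novelty.** The penalty is $\sqrt\beta$-Lipschitz with respect to the conditional standard deviation. The error $f_k-v$ is itself a nominal value function, so its conditional variances telescope along a trajectory. Each iteration therefore multiplies this error by $\sqrt{\beta H}$. Sampling noise does not telescope, and each iteration multiplies it by $H\sqrt\beta$. The first factor determines $k$, and the square of the second determines the cost per iteration.

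To lose nothing further, (5) shrinks each noisy evaluation toward the dual center. The variance of every level is then controlled by the single quantity $q$, and (4) shows that dual points with large $q$ are suboptimal by enough to absorb their error.

**Lower Bound Design and Proof.** A hidden random walk takes $L$ steps of size $L^{-1/2}$. Its endpoint sets the probability of entering one of two given models. Each step is a pause with probability $1/2$. The hypotheses differ only in how often the decision to pause is already recorded in the current state.

The law of the walk is the same under both hypotheses. The adversary, however, gains the conditional standard deviation at each step, and the mean of this quantity differs. This produces a relative value gap of order $\sqrt{\beta L}$. A learner can detect the difference only through correlations between branches of its simulation tree, and we show that this takes $\Omega(L/\log L)$ endpoint observations. Each observation requires distinguishing the two given models. Iterating the construction gives Theorem 2.

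## 7 CONCLUSION

We characterized the cost of χ²-robust policy evaluation when the number of states is unrestricted. The cost equals that of ordinary rollouts, up to logarithms, until $\beta\asymp(1-\gamma)^2$. It then passes through polynomials of unbounded degree and becomes superpolynomial at $\beta\asymp1-\gamma$. Polynomial guarantees at that budget therefore require structure beyond access to a simulator. The logarithmic gap in Theorem 3 remains open.

## A NOTATIONS AND DUALITY

For a function $h$ on sites, write
$$Kh(s)=\mathbb E_{\nu_s}h,\qquad\|h\|_\nu=\max_s\sqrt{K(h^2)(s)}.$$
Then $\|Kh\|_\infty\le\|h\|_\nu$, and $f=Kh$ is the unique solution of
$$f(s)=\mathbb E_{z|s}[(1-\gamma)h(z)+\gamma P_zf].\tag{7}$$

*Proof of Lemma 1.* Write a feasible row as $Q=(1-\sqrt r\,u)P$. Then
$$d_r(P,f)/\sqrt r=\max\{\mathbb E_P[uf]:\ \mathbb E_Pu=0,\ \mathbb E_Pu^2\le1,\ u\le B\}.\tag{8}$$
This is a convex program, and $u=0$ is strictly feasible for its inequalities. Dualize the first two constraints with multipliers $c$ and $\lambda/2$ to obtain $G_B$. Raising $\lambda$ by $t$ raises the dual objective by at most $t/2$, so excluding $\lambda=0$ does not change the infimum.

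Let $u_\lambda=\psi'_{\lambda,B}(x)=\min\{x/\lambda,B\}$. Then $|u_{2\lambda}|\ge|u_\lambda|/2$, and
$$\psi_{\lambda,B}(x)\ge u_{2\lambda}x-\tfrac\lambda2u_{2\lambda}^2=\psi_{2\lambda,B}(x)+\tfrac\lambda2u_{2\lambda}^2.$$
Hence $G_B(c,\lambda)\ge G_B(c,2\lambda)-\lambda/2+\lambda q/8$. Together with $G_B\ge G_B^*$, this proves (4). □

By (8), $|d_r(P,f)-d_r(P,f')|\le\sqrt r\,\mathrm{sd}_P(f-f')$. For an allocation in (2), Cauchy–Schwarz gives
$$\sum_a\pi_a\sqrt{r_a}\,\mathrm{sd}_{P_{0,s,a}}(f-f')\le\sqrt\beta\Big(\sum_a\pi_a\mathrm{Var}_{P_{0,s,a}}(f-f')\Big)^{1/2}.$$
The variance of a mixture is at least the average variance. Thus, under either rectangularity,
$$|D_z(f)-D_z(f')|\le\sqrt\beta\,\mathrm{sd}_{P_z}(f-f'),\qquad D_z(0)=0.\tag{9}$$

## B UPPER BOUND

### B.1 PROOF OF LEMMA 2

**Step 1: accurate evaluations.** An estimate with RMS error $2^j\tau$ is within $\delta_j$ of its target with probability at least $3/4$. The procedure computes $O(\ell^2\tau^{-2})$ medians $Y_j(x)$. By Hoeffding's inequality, all of them satisfy $|Y_j(x)-f(x)|\le\delta_j$, except with probability $\tau^2/2$.

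For the analysis, project each $Y_j(x)$ onto $[f(x)-\delta_j,f(x)+\delta_j]$. This preserves the independence of the summands in (5), and it changes the output only on the exceptional event.

**Step 2: one grid point.** Let $e=f(x)-c$ and $\psi=\psi_{\lambda,B}$. Each $X_j$ lies between $0$ and $e$, and $|X_j-e|\le2\delta_j$. This includes $j=J$, since $|e|\le4\le2\delta_J$. Between $0$ and $e$ we have $|\psi'|\le|\psi'(e)|$. Therefore
$$|\psi(X_0)-\psi(e)|\le4\tau|\psi'(e)|,\qquad|\psi(X_j)-\psi(X_{j+1})|\le8\cdot2^j\tau|\psi'(e)|.$$
The expectation of (5) telescopes to $\lambda/2+\mathbb E\psi(X_0)$. Its bias is at most $4\tau\sqrt q$, and its variance is at most $\sum_{j<J}64\cdot4^j\tau^2q/m_j=64\tau^2q$. With probability at least $3/4$, therefore,
$$|\widehat G_B(c,\lambda)-G_B(c,\lambda)|\le18\tau\sqrt q\le9\tau(1+q).\tag{10}$$
The grid has $O(\tau^{-5})$ points. Except with probability $\tau^2/2$, the medians satisfy (10) at all of them. Assume this event.

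**Step 3: minimization.** Fix a grid value $B$. Since $\lambda\ge72\tau$, inequalities (4) and (10) show that every median is at least
$$G_B^*+9\tau(q-4)-9\tau(1+q)=G_B^*-45\tau.$$
For the reverse bound, note that $0\le G_B^*\le2$ by (8). Choose $(c,\lambda)$ with $G_B(c,\lambda)\le G_B^*+\tau$. Since $\psi\ge0$, we have $\lambda\le6$. Since $\psi'(x)$ has the sign of $x$, we may take $c\in[-2,2]$.

Rounding $\lambda$ up to the grid adds at most $36\tau$. Rounding $c$ then adds at most $\tau$, because $|\partial_cG_B|\le4/\lambda$. At the resulting point, $G_B\le G_B^*+38\tau$, so (4) gives $q<9$. The median there is at most $G_B^*+128\tau$.

**Step 4: all radii.** Scaling $u$ in (8) shows that $G^*_{B'}\le G^*_B\le(B/B')G^*_{B'}$ for $B'\le B$. Rounding $B$ within the range of the grid thus adds at most $2\tau$. If $B$ exceeds the largest grid value, the constraint $u\le B$ is inactive at every grid pair $(c,\lambda)$, for both values of $B$. Then $G_B$ and $q$ are unchanged, and Step 3 applies directly to $G_B^*$.

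Consequently $E:=\sup_{0<r\le1}|\widehat d_r-d_r|/\sqrt r$ is at most $130\tau$, except with probability $\tau^2$. It is always at most $2$, so $\mathbb EE^2\le(131\tau)^2$. The expected number of queries is at most
$$C\ell\sum_{j<J}m_j\Big(1+\frac{C\ell W}{4^j\tau^2}\Big)\le\frac{C\ell^4W}{\tau^2}.$$
This proves the $\mathcal{SA}$-rectangular case.

**Step 5: shared budgets.** Let $E_a$ be the error $E$ for an action with $\pi_a>0$. We have $\mathbb EE_a^2\le131^2\tau^2/\pi_a$. This includes the skipped actions, for which $E_a\le2$. By Cauchy–Schwarz,
$$|\widehat D_z-D_z(f)|\le\sup_{\sum_ar_a\le\beta}\sum_a\pi_a\sqrt{r_a}\,E_a\le\sqrt\beta\Big(\sum_a\pi_a^2E_a^2\Big)^{1/2}.$$
The RMS error is at most $131\sqrt\beta\,\tau$. The cost bound follows from $\sum_a\tau_a^{-2}\le\tau^{-2}$. □

### B.2 PROOF OF LEMMA 3

The argument is a discrete counterpart of the Picard estimate of Pardoux & Peng (1990). Let $f=Kh$. Jensen's inequality in (7) gives
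$$f(s)^2\le\mathbb E_{z|s}\big[(1-\gamma)h(z)^2+\gamma(P_zf)^2\big]=\mathbb E_{z|s}\big[(1-\gamma)\big(h(z)^2-\gamma H\,\mathrm{Var}_{P_z}f\big)+\gamma P_z(f^2)\big].$$
Iterating yields $0\le f^2\le K(h^2-\gamma H\,\mathrm{Var}f)$, so $\gamma H\,K(\mathrm{Var}f)\le K(h^2)$.

Define $\Gamma h=R-\gamma HD(Kh)$, and let $\kappa=\sqrt{\beta H}\le1/2$. By (9) and the preceding inequality,
$$K\big[(\Gamma h-\Gamma h')^2\big]\le\beta(\gamma H)^2K\big[\mathrm{Var}\,K(h-h')\big]\le\kappa^2K\big[(h-h')^2\big].$$
Thus $\Gamma$ is $\kappa$-Lipschitz for $\|\cdot\|_\nu$.

By (3) and (7), $h^*=R-\gamma HD(v)$ satisfies $Kh^*=v$ and $\Gamma h^*=h^*$. Since $\Gamma0=R$, we get $\|h^*\|_\nu\le1+\kappa\|h^*\|_\nu$, and hence $\|h^*\|_\nu\le2$. Finally $f_k=K\Gamma^{k+1}0$, so $\|f_k-v\|_\infty\le2\kappa^{k+1}$. □

### B.3 PROOF OF THEOREM 1

Averaging rewards shows that $f_0$ has cost $5H$ down to any precision. Suppose $f_j$ has cost $W$ down to $\tau/(200H)$, and apply Section 4.3 with $\delta\in[\tau,1]$.

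For $1\le i\le I$, minimality of $I$ gives $2^{-i}>\delta/(4b)\ge\tau/(200H)$, so Lemma 2 applies. At every site, $A_i(z)$ estimates $R_z-\gamma HD_z(f_j)$ with RMS error at most $b2^{-i}$. For $i=0$ this follows from (9). Hence $\mathbb E(A_i-A_{i-1})^2\le9b^24^{-i}$.

The squared bias of the output is at most $\delta^2/4$, and its variance is at most $\delta^2/4+\delta^2/2$. So its RMS error is at most $\delta$.

Let $\Lambda=\log(8H/\tau)$, so that $I\le C\Lambda$. Level $i\ge1$ uses at most $36Ib^24^{-i}/\delta^2$ copies, each of expected cost at most $CW4^i\Lambda^4$. Level $0$ costs at most $5H/\delta^2\le W/\delta^2$. It follows that $f_{j+1}$ has cost
$$W\,(1+C\beta H^2\Lambda^6)$$
down to $\tau$.

We estimate $f_k(s_0)$ with RMS error $\bar\varepsilon/8$. Every precision in the recursion is at least $(\bar\varepsilon/8)(200H)^{-k}$. Since $k\le\log_2(4/\bar\varepsilon)$, we have $\Lambda\le C\log^2(2H/\bar\varepsilon)$ throughout. This gives the stated bound on the expected cost.

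By Lemma 3, $|f_k(s_0)-v(s_0)|\le\bar\varepsilon/2$. The estimation error exceeds $\bar\varepsilon/2$ with probability at most $1/16$. Stopping at eight times the cost bound adds failure probability at most $1/8$. Multiplying the output by $H$ completes the proof. □

## C LOWER BOUND

### C.1 HIDDEN CHAINS AND TESTING REDUCTION

A *hidden chain* is a finite Markov chain whose states we call *types*. It has an absorbing type $g$ with reward $1$ and an absorbing type $o$. All types other than $g$ have reward $0$. Let $v(x)\in[0,1]$ be the normalized robust value of type $x$ when each row has radius $\beta$.

A *probe* of a type $x\ne g$ starts with one vertex of type $x$. A query names an existing vertex and creates a new child, whose type is drawn from the row of the parent's type. The answer reveals only whether the child has type $g$. All strategies below make a bounded number of queries.

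**Lemma 4 (Reduction to probes).** *Let $y_0,y_1\ne g$ be types with $v(y_1)-v(y_0)\ge10\bar\varepsilon$. Suppose that, for every deterministic strategy with at most $n\ge1$ queries, the transcript laws for probes of $y_0$ and $y_1$ have total variation less than $1/4$. Then $n$ queries are insufficient for evaluation, and for the decision problem in Theorem 2. The hard instances have $O(n^2)$ states per type.*

*Proof.* **The MDPs.** Let $\mathcal Z$ be the set of types other than $g$, and let $M=32n^2$. Assign types to $M|\mathcal Z|$ named states uniformly at random, with $M$ copies of each type. Add a known state $g$, a known absorbing state of reward zero, and a state $s_0$ of type $y_i$, where $i\in\{0,1\}$ is the hypothesis.

At a state of type $x\ne g$, action $0$ draws a type from the row of $x$ and moves to a uniform copy of it. The other actions move to the known zero state. Evaluate the policy that always takes action $0$, which is optimal. The rewards do not depend on the hypothesis or on the assignment.

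Deterministic rows cannot be perturbed, so action $0$ has radius $\beta$ under either rectangularity. Merging copies does not increase χ², and a perturbation of a row of types lifts to the copies with the same χ². Hence $s\mapsto v(\text{type of }s)$ solves (3). The two values of $V_\pi(s_0)$ differ by at least $10\varepsilon$.

**Names carry no information.** Consider an ideal experiment with two changes. An unseen state named by the learner receives an independent uniform type in $\mathcal Z$. Each transition to a type in $\mathcal Z$ returns a uniform unseen name.

Couple the two experiments, including the types of the states seen so far. At most $2n$ copies are ever seen. In the real experiment, the type of a newly named state is within $2n/M$ of uniform in total variation. A successor has been seen before with probability at most $2n/M$, and otherwise its name is uniform among the unseen names. The coupling fails with probability at most $4n^2/M=1/8$.

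In the ideal experiment, the names and the trees grown from states other than $s_0$ can be generated without knowing $i$. The learner is then a randomized probing strategy for $y_i$. The two real transcript laws therefore have total variation less than $1/8+1/4+1/8=1/2$. Every test errs with probability greater than $1/4$ for some $i$ and some fixed assignment. An $\varepsilon$-accurate estimate identifies $i$, which proves the claim for evaluation.

**One decision.** As in Anonymous (2026), prepend a decision state with deterministic rows. Action $0$ leads to $s_0$. The other actions lead to a known absorbing state of reward $(v(y_0)+v(y_1))/2$. A policy that gives the wrong branch probability at least $1/2$ loses at least $5\gamma\varepsilon/2>\varepsilon$. So an $\varepsilon$-optimal policy also identifies $i$. □

### C.2 COMPOSITION UNDER ADAPTIVE QUERIES

Call two types $x_0,x_1\ne g$ *$\eta$-close* if every deterministic probing strategy satisfies
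$$\mathrm{TV}(\mathsf P_0,\mathsf P_1)\le\eta\,\mathbb E_i[\text{number of queries}],\qquad i=0,1,$$
where $\mathsf P_i$ is its transcript law on a probe of $x_i$. The strategy may stop adaptively.

**Lemma 5 (Simulation from bits).** *Let $x_0,x_1$ be $\eta$-close. Suppose a strategy interacts with independent probes of types $x_{b_1},x_{b_2},\dots$, where $b_j\in\{0,1\}$. Its transcript can be simulated exactly by a randomized algorithm that makes no probe queries and reads some of the bits $b_j$. For every fixed bit sequence, the expected number of bits read is at most $\eta$ times the expected number of queries.*

*Proof.* We use the construction of Maurer et al. (2007). For a history $\omega$ of one probe, let $\mathsf P_b(\omega)$ be the probability of its answers given its queries. Put
$$\mathsf M(\omega)=\min\{\mathsf P_0(\omega),\mathsf P_1(\omega)\},\qquad\mathsf R_b(\omega)=\mathsf P_b(\omega)-\mathsf M(\omega).$$
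For a given next query, write $\omega y$ for the history extended by answer $y$. Then $\sum_y\mathsf M(\omega y)\le\mathsf M(\omega)$.

Simulate each probe with its own independent random seed. While its bit is unread, answer $y$ with probability $\mathsf M(\omega y)/\mathsf M(\omega)$. With the remaining probability, read its bit $b$. On that query and all later ones, answer $y$ with probability proportional to $\mathsf R_b(\omega y)$.

By induction, history $\omega$ occurs with the bit unread with probability $\mathsf M(\omega)$, and with the bit read with probability $\mathsf R_b(\omega)$. The inductive step is the identity
$$\mathsf R_b(\omega)+\mathsf M(\omega)-\sum_y\mathsf M(\omega y)=\sum_y\mathsf R_b(\omega y).$$
The simulation is therefore exact.

Now fix the bits, the strategy's randomness, and the seeds of all probes except the $j$th. The strategy acts deterministically on probe $j$. The probability that $b_j$ is read equals $1-\sum_\omega\mathsf M(\omega)$, where the sum is over terminal histories. This is the total variation of that deterministic strategy, so it is at most $\eta$ times the expected number of queries to probe $j$. Average over the fixed randomness and sum over $j$. □

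### C.3 CONSTRUCTION OF THE HARD CHAINS

Fix $L$ as in Theorem 2, and let $\sigma=L^{-1/2}$ and $\varphi(y)=e^y/(1+e^y)$. Given types $x_0,x_1\ne g$ and $\mu\in[1/4,3/4]$, we build a *block* using three modes:

| Mode $m$ | Probability | Law of the increment $\xi$ | Standard deviation $s_m$ |
|---|---|---|---|
| free | $1-\mu$ | $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$ | $1/\sqrt2$ |
| active | $\mu/2$ | uniform on $\{-1,1\}$ | $1$ |
| idle | $\mu/2$ | $0$ | $0$ |

The transitions are as follows.

- The root type $\mathsf r_\mu$ moves to $(0,0,m)$ with a random mode $m$.
- For $0\le t<L$, type $(t,y,m)$ draws $\xi$ according to $m$ and moves to $(t+1,y+\sigma\xi,m')$. The mode $m'$ is fresh, and is omitted when $t+1=L$.
- Type $(L,y)$ exits to $x_1$ with probability $\varphi(y)$, and to $x_0$ otherwise.

A block has $O(L^2)$ new types, and every path through it has $L+2$ transitions. For every $\mu$, the increments along one nominal path are independent and have the free law.

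### C.4 ROBUST VALUE GAP

**Lemma 6.** *For suitable $L_0,c_0$, if $\Delta=v(x_1)-v(x_0)>0$, then*
$$v(\mathsf r_{3/4})-v(\mathsf r_{1/4})\ge\Delta\sqrt{\beta L}/400.$$

*Proof.* Let $J_\mu$ be the least probability of exiting to $x_1$ over all feasible kernels on the block. Then $v(\mathsf r_\mu)=\gamma^{L+2}(v(x_0)+\Delta J_\mu)$.

Let $p(x)$ be the nominal probability of exiting to $x_1$ from type $x$, with $p(x_i)=i$. By symmetry, $p(\mathsf r_\mu)=1/2$. Let $P_x$ be the nominal row of $x$, and let $Z$ be the sum of $d_\beta(P_x,p)$ over the block types on a path. For every feasible kernel $Q$, telescoping gives
$$Q(\text{exit to }x_1)=\tfrac12+\mathbb E_Q\sum_{x\text{ on the path}}(Q_x-P_x)p\ \ge\ \tfrac12-\mathbb E_QZ.\tag{11}$$
Equality holds when each $Q_x$ minimizes $Q_xp$.

Let $F_t(y)=\mathbb E\varphi(y+\sigma\sum_{i=t+1}^L\xi_i)$, with independent free increments. Then $0<F_t'\le1$ and $|F_t''|\le1$. Increments have mean zero in every mode, so $p(t,y,m)=F_t(y)+O(\sigma^2)$. At a successor of $(t,y,m)$, the function $p$ therefore equals
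$$F_{t+1}(y)+\sigma F'_{t+1}(y)\,\xi+O(\sigma^2).$$
The penalty of the function $\xi$ is exactly $\sqrt\beta\,s_m$. Indeed, when $s_m>0$, the choice $u=\xi/s_m$ is feasible in (8), because $\beta\le1/8$. The Lipschitz bound for $d_\beta$ now gives
$$d_\beta(P_{(t,y,m)},p)=\sqrt\beta\,\sigma F'_{t+1}(y)\,s_m+O(\sqrt\beta\,\sigma^2).\tag{12}$$
The first and last transitions each contribute at most $\sqrt\beta$. Thus $0\le Z\le C\sqrt{\beta L}$ on every path.

Successive conditioning bounds the χ²-divergence of the $Q$-path law from the nominal path law by $(1+\beta)^{L+2}-1\le C\beta L$. Their total variation is at most $C\sqrt{\beta L}$. Hence $|\mathbb E_QZ-\mathbb E_PZ|\le C\beta L$ for all feasible $Q$, and (11) gives $J_\mu=\frac12-\mathbb E_PZ+O(\beta L)$.

Under the nominal law, the current mode is independent of the current position. For every $t$, the mean of $F'_{t+1}$ at that position equals
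$$a:=\mathbb E\,\varphi'\Big(\sigma\sum_{i=1}^{L-1}\xi_i\Big)\ge\frac{\varphi'(1)}2>0.098.$$
The inequality follows from Chebyshev's inequality, since the argument has variance at most $1/2$. Summing (12),
$$J_\mu=\frac12-a\sqrt{\beta L}\Big(\frac{1-\mu}{\sqrt2}+\frac\mu2\Big)+O(\sqrt\beta+\beta L).$$
Consequently
$$J_{3/4}-J_{1/4}\ge\sqrt{\beta L}\Big(\frac1{100}-\frac C{\sqrt L}-C\sqrt{\beta L}\Big).$$
Choose $L_0$ and $c_0$ so that the last factor is at least $1/200$ and $\gamma^{L+2}\ge1-(L+2)/H\ge1/2$. □

### C.5 STATISTICAL CLOSENESS OF THE BLOCKS

Generate in advance the infinite tree of a probe of $\mathsf r_\mu$, down to its exits. Each exit carries a bit that records whether its type is $x_1$.

**Lemma 7.** *Suppose a deterministic algorithm adaptively reads a bounded number $n$ of distinct exit bits. Let $\mathsf Q_\mu$ be its transcript law. Then*
$$\mathrm{TV}(\mathsf Q_{1/4},\mathsf Q_{3/4})\le\frac{36\log L}L\,\mathbb E_\mu n,\qquad\mu\in\{1/4,3/4\}.$$

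*Proof.* Put $\Lambda=12\log L$ and $n_0=\lfloor L/(2\Lambda)\rfloor$. We may assume $n\ge1$. Suppose first that $n\le n_0$ always. Restrict attention to the finite subtree spanned by the exits that the algorithm can read.

Each vertex $e$ at a level $1,\dots,L$ carries the increment $\xi_e$ that led to it. For a vertex $w$ at a level $0,\dots,L-1$, the increments of its children have law
$$(1-\mu)\,p^{\rm ind}+\mu\,p^{\rm sh}.$$
Under $p^{\rm ind}$, each child tosses its own fair coin to decide whether its increment is zero. Under $p^{\rm sh}$, the children share one coin. Nonzero increments have independent uniform signs. These families are independent over $w$.

Given all increments $\xi$, a transcript $\omega$ has probability $\prod_i\varphi(y_i)^{b_i}(1-\varphi(y_i))^{1-b_i}$. Here $b_i$ is the $i$th bit read, and $y_i$ is the final position of the walk above that exit.

**Step 1: differentiate in $\mu$.** Fix $\omega$ and all increments except those of the children of $w$. Let $A_w^{\rm ind}$ and $A_w^{\rm sh}$ be the averages of the transcript probability under the two laws, and let $\varrho_w=A_w^{\rm sh}/A_w^{\rm ind}$. The product rule gives
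$$\sum_\omega\Big|\frac d{d\mu}\mathsf Q_\mu(\omega)\Big|\le\mathbb E_\mu\sum_w\frac{|\varrho_w-1|}{1-\mu+\mu\varrho_w}\le4\,\mathbb E_\mu\sum_w\min\{1,|\varrho_w-1|\},\tag{13}$$
where the expectations are over both $\xi$ and $\omega$.

The transcript probability factorizes over the children $e$ of $w$. Let $l_e(j)$ be the factor for the bits below $e$ when $\xi_e$ is replaced by $j$. Define
$$\bar l_e=\frac{l_e(1)+l_e(-1)}2,\qquad u_e=\frac{\bar l_e-l_e(0)}{\bar l_e+l_e(0)}.$$
Then
$$\varrho_w=\frac12\prod_e(1+u_e)+\frac12\prod_e(1-u_e).\tag{14}$$
The terms of odd degree cancel. In particular, $\varrho_w=1$ unless bits are read below two different children of $w$. There are at most $n$ such vertices.

**Step 2: bound $u_e$.** Let $n_e$ be the number of bits read below $e$, and let $S_e=\sum_{i\text{ below }e}(b_i-\varphi(y_i))$. The log-likelihood of one bit has first derivative $b-\varphi(y)$ and second derivative in $[-1/4,0]$. Thus
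$$\log\frac{l_e(j)}{l_e(\xi_e)}-\sigma(j-\xi_e)S_e\in[-\sigma^2n_e/2,\,0],\qquad j\in\{-1,0,1\}.$$
It follows that $\log(\bar l_e/l_e(0))$ is within $\sigma^2n_e/2$ of $\log\cosh(\sigma S_e)\in[0,\sigma^2S_e^2/2]$. Since $u_e=\tanh(\frac12\log(\bar l_e/l_e(0)))$,
$$|u_e|\le\frac{S_e^2+n_e}{4L}.\tag{15}$$

**Step 3: control the adaptive sums.** Condition on $\xi$. Fix $i,j\le n_0$ and a level $t\le L$. The level-$t$ ancestor $e$ of the $i$th exit is determined before $b_i$ is read. Starting with read $i$, sum the centered bits over the first $j$ reads below $e$, padding with zeros if necessary.

This is a sum of $j$ martingale differences bounded by $1$. By Azuma's inequality, its square exceeds $\Lambda j$ with probability at most $2\exp(-\Lambda/2)=2L^{-6}$. Every $S_e$ with $n_e>0$ is such a sum, with $j=n_e$. A union bound over at most $L^3$ triples shows that
$$\mathcal E=\{S_e^2\le\Lambda n_e\text{ for all }e\}$$
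fails with probability at most $2L^{-3}$.

**Step 4: sum over branch points.** On $\mathcal E$, (15) gives $|u_e|\le\Lambda n_e/(2L)$. So $\sum_e|u_e|\le1/4$ over the children of any vertex. In (14), the terms of degree $2j$ have total absolute value at most $16^{-(j-1)}\sum_{e<e'}|u_eu_{e'}|$. Hence
$$|\varrho_w-1|\le2\sum_{e<e'}|u_eu_{e'}|\le\frac{\Lambda^2}{2L^2}\sum_{e<e'}n_en_{e'}.$$
Each pair of exits is counted only at its last common ancestor. Therefore, on $\mathcal E$,
$$\sum_w|\varrho_w-1|\le\frac{\Lambda^2n^2}{4L^2}\le\frac{\Lambda n}{8L}.$$
The complement of $\mathcal E$ contributes at most $8n_0L^{-3}\le\Lambda/(2L)$ to (13). Since $n\ge1$, the right side of (13) is at most $(\Lambda/L)\mathbb E_\mu n$.

Let $d$ be the total-variation diameter of $\{\mathsf Q_\mu:\mu\in[1/4,3/4]\}$. Integrating over this interval gives, for either endpoint $\mu$,
$$d\le\frac\Lambda{4L}\sup_{\mu'}\mathbb E_{\mu'}n\le\frac\Lambda{4L}(\mathbb E_\mu n+n_0d)\le\frac\Lambda{4L}\mathbb E_\mu n+\frac d8.$$
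Hence $d\le(\Lambda/L)\mathbb E_\mu n$.

**Step 5: remove the cap.** Stop a general algorithm after $n_0$ reads. The total variation of the full transcripts exceeds that of the stopped transcripts by at most $\mathsf Q_\mu(n>n_0)\le(2\Lambda/L)\mathbb E_\mu n$. The total is at most $(3\Lambda/L)\mathbb E_\mu n$. □

### C.6 PROOF OF THEOREM 2

**One stage.** Suppose $x_0,x_1$ are $\eta$-close. In a probe of $\mathsf r_\mu$, every query inside the block has the answer "not $g$". Given the exit bits, the exits start independent probes of $x_0$ or $x_1$.

Lemma 5 turns any probing strategy into a randomized reader of exit bits. Its seeds are independent of the bits, and its expected number of reads is at most $\eta$ times the expected number of queries. Apply Lemma 7 for each value of the seeds, and average. This shows that $\mathsf r_{1/4}$ and $\mathsf r_{3/4}$ are $(36\eta\log L/L)$-close.

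**Iteration.** Start with $x_0=o$, and let $x_1$ begin a deterministic path that reaches $g$ after $L$ transitions. Their gap is $\gamma^L\ge1/2$. They are $(1/L)$-close, since their first $L-1$ answers agree. Replace $(x_0,x_1)$ by $(\mathsf r_{1/4},\mathsf r_{3/4})$, $k$ times. By Lemma 6 and the preceding paragraph, the final pair has gap at least $\Delta$ and is $\eta$-close, where
$$\Delta=\frac12\Big(\frac{\sqrt{\beta L}}{400}\Big)^k,\qquad\eta=\frac1L\Big(\frac{36\log L}L\Big)^k.$$

**Dependence on $\varepsilon$.** Put $\alpha=20\bar\varepsilon/\Delta$, which is at most $1/2$ by assumption. For $i\in\{0,1\}$, let a new type $y_i$ move to $x_1$ with probability $p_i=1/2+i\alpha$, and to $x_0$ otherwise. The least feasible probability of moving to $x_1$ is $p_i-\sqrt{\beta p_i(1-p_i)}$. Since $p_1(1-p_1)\le p_0(1-p_0)$,
$$v(y_1)-v(y_0)\ge\gamma\alpha\Delta\ge10\bar\varepsilon.$$

By Lemma 5, an $n$-query probe of $y_i$ can be simulated by reading, in expectation, at most $\eta n$ independent $\mathrm{Ber}(p_i)$ bits. Each bit contributes relative entropy at most $\chi^2(\mathrm{Ber}(p_1)\|\mathrm{Ber}(p_0))=4\alpha^2$. The chain rule and Pinsker's inequality bound the total variation by $\alpha\sqrt{2\eta n}$. This is less than $1/4$ when $n<1/(32\alpha^2\eta)$.

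Zero queries are clearly insufficient, so Lemma 4 yields
$$N\ge\frac{\Delta^2}{12800\,\eta\,\bar\varepsilon^2}\ge c\,\frac{LH^2}{\varepsilon^2}\Big(\frac{c\,\beta L^2}{\log L}\Big)^k.$$
The chain has $O((k+1)L^2)$ types. The remaining claims also follow from Lemma 4. □

## D EXTENSION TO CRITICAL AND LARGER BUDGETS

*Proof of Theorem 3.* **Upper bound.** We reduce to a smaller discount. Let
$$\gamma'=1-4\beta\in[1/2,\gamma],\qquad H'=\frac1{4\beta},\qquad w=\frac{\gamma'}{\gamma}\le1,\qquad T=\lceil H\log(2/\bar\varepsilon)\rceil.$$
Let $U_t$ be the result of applying the unnormalized robust Bellman operator of $\pi$ to zero $T-t$ times. Then $\|U_0-V_\pi\|_\infty\le\gamma^TH\le\varepsilon/2$.

Build an MDP on states $(t,s)$, $0\le t\le T$, with discount $\gamma'$. For $t<T$, it has rewards $w^{T-t}R(s,a)$ and moves to $(t+1,s')$ with $s'\sim P_{0,s,a}$. States with $t=T$ are absorbing with reward zero. A query to this MDP costs at most one original query.

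Absolute continuity prevents the adversary from changing the clock. By positive homogeneity of the robust expectation, the robust value of this MDP at $(t,s)$ is $w^{T-t}U_t(s)$. It therefore suffices to evaluate it with relative accuracy $\bar\varepsilon'=w^T\bar\varepsilon/2$.

Since $w\ge1-4\beta\ge e^{-6\beta}$ and $\beta H\ge1/4$,
$$\ell':=\log(1/\bar\varepsilon')\le C\beta H\log(1/\bar\varepsilon).$$
Theorem 1 applies because $\beta H'=1/4$, and its integer $k$ is at most $C\ell'$. It gives $\log N\le C\ell'\log(H\ell')$, which implies the stated bound.

**Lower bound, first term.** We hide a rare branch in a tree, in the spirit of Kearns et al. (2002). Let $T$ now be the largest integer with $\gamma^T\ge10\bar\varepsilon$, so that $T\ge cH\log(1/\bar\varepsilon)$. Use types $a_t,a'_t$ with $a_T=g$ and $a'_T=o$. For $t<T$, type $a_t$ moves to $a_{t+1}$. Type $a'_t$ moves to $a'_{t+1}$ with probability $1/(1+\beta)$, and to $a_{t+1}$ otherwise.

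Moving to $a'_{t+1}$ with certainty has χ²-divergence exactly $\beta$. Hence $v(a'_0)=0$ and $v(a_0)=\gamma^T$.

On a probe of $a_0$, a deterministic strategy builds a fixed tree with at most $n$ vertices besides the root. On a probe of $a'_0$ it receives the same answers, unless a depth-$T$ vertex of that tree has type $o$. The total variation is thus at most $n(1+\beta)^{-T}$. Lemma 4 gives $N\ge(1+\beta)^T/4$. Since $\beta H\ge1/4$ and $\bar\varepsilon$ is small,
$$\log N\ge c\beta H\log(1/\bar\varepsilon).$$

**Lower bound, second term.** If $\beta\ge H^{-1/2}$, then $\beta H\ge\log H$, and the first term suffices. Otherwise take $L=\lfloor c_0\min\{H,1/\beta\}\rfloor$. For large $H$, we have $L\ge c\sqrt H\ge L_0$ and $c_0/8\le\beta L\le c_0$.

Theorem 2 then permits $k\ge c\log(1/\bar\varepsilon)$, and its factor $c\beta L^2/\log L$ is at least $H^{1/4}$. Thus
$$\log N\ge c\log H\,\log(1/\bar\varepsilon).$$
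Averaging the two lower bounds completes the proof. Both come from Lemma 4, so both apply to the decision problem. □
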